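# A Square-Root Law for Linear Over-the-Air Mixing in Heterogeneous Wireless Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many channel uses $K$ single-antenna nodes need to apply a prescribed mixing matrix $W$ over the air. We consider noiseless, fully connected networks with generic real gains known to all nodes, and linear schemes that process one model coordinate at a time, with unrestricted relaying. Scheduling takes order $K$ channel uses. We show that $2\sqrt K+O(1)$ suffice for every $W$. Our main result gives the cost of each individual non-diagonal matrix through a rank parameter $\Lambda(W)\le K^2$: when the gains vary from slot to slot, the cost is $1+\sqrt{\Lambda(W)/K}$ up to logarithmic factors. For time-invariant gains the same upper bound holds, order $\sqrt K$ is optimal for almost every $W$, and every $W$ needs at least $(\Lambda(W)/6K)^{1/4}$ channel uses. Two separate variants also use $O(\sqrt K)$ channel uses. With sufficient jamming power, the first approaches the per-step differential privacy of a trusted mixer against coalitions of up to $\sqrt K/4$ nodes. For bounded i.i.d. gains and noisy receivers, the second matches the energy and accuracy of scheduling up to a constant factor.

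## I. Introduction

Decentralized learning (DL) alternates local updates with a mixing step, in which node $i$ forms $\sum_jW_{ij}\mathbf x_j$. The matrix $W$ is part of the learning algorithm. It may be doubly stochastic to avoid bias, sparse to implement gossip, or built from task similarities to personalize the models. Over-the-air computation (OAC) delivers one such sum to one receiver in a single channel use per coordinate. In a multicast network with heterogeneous gains, however, a transmitter cannot invert its channels to all receivers at once.

Ziaeddini, Yakimenka and Kliewer [1] respond by accepting the row-stochastic weights that the channel provides. They remove the resulting bias with a $K$-dimensional auxiliary vector, and obtain differential privacy (DP) by splitting power between the model and artificial noise. Other works schedule non-interfering receivers [2], [3], which takes order $K$ slots on a fully connected network. Still others assume that each transmitter has the same gain to all its neighbors [4], or use multiple antennas [5].

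Relaying offers another route. With about $p^2$ relays, the interference among $p$ source-destination pairs can be neutralized in two hops [6], [7], and a related square-root scaling appears in [8]. Multihop designs are studied in [9], [10]. In interference-free point-to-point networks, Wang and Raviv [11] compute any linear map with $O(\sqrt K)$ sequential symbols per port, and show by counting that this is optimal for a universal algorithm. A separate literature codes over long blocks of data symbols [12]–[15]. That regime is outside our model.

These works leave open what it costs to impose prescribed weights on a heterogeneous channel. Counting parameters gives a bound for almost every matrix. It says nothing about a particular one, such as a ring or a matching, and particular matrices are what algorithms use.

Our contributions are as follows. They concern coordinate-wise linear schemes with known gains. Unless stated otherwise, the network is noiseless and fully connected, and the gains are generic.

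- We give a two-phase algorithm that realizes every $W$ in $2\sqrt K+O(1)$ slots. On unit disk graphs of maximum degree $d_{\max}$, it realizes every edge-supported $W$ in $O(\sqrt{d_{\max}})$ slots.
- For slot-varying gains, we determine the cost of **every** matrix within a factor $O(\log^{3/2}K)$. The converse allows any number of hops, memory, full duplex, and advance knowledge of the gains. For time-invariant gains, we obtain the optimal order for almost every matrix and a weaker converse for each individual one.
- We show that in $O(\sqrt K)$ slots, with enough jamming power, coalitions of up to $\sqrt K/4$ nodes learn arbitrarily little beyond their prescribed sums.
- For bounded i.i.d. gains and noisy receivers, we show that the reduction from $K$ to $O(\sqrt K)$ slots costs only a constant factor in mean squared error at equal energy.

The algorithm combines neutralization [6], [7] with the two-phase organization of [11]. The main new argument is the converse for individual matrices. Like [16], [17], it differentiates a family of schemes with respect to the channel. A direct count is too weak here, so we first show that few coefficients can have any effect. This step is similar in spirit to the sparse-basis argument in [18].

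Section II collects preliminaries, Section III describes the model, and Section IV presents the algorithm. Section V contains the analysis, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Background and Preliminaries

### A. Wireless DL via OAC

A step of decentralized gradient descent is $\mathbf x_i\leftarrow\sum_jW_{ij}\mathbf x_j-\gamma\mathbf g_i$. Only the sum needs communication. We treat each model coordinate separately, so node $j$ holds a scalar $x_j$ and node $i$ wants $(Wx)_i$.

One simultaneous transmission through a gain matrix $H$ realizes only matrices $D_1HD_2+D_3$ with diagonal $D_1,D_2,D_3$. The mixing matrix of [1] has this form.

### B. Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal A]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal A]+\delta$ for all neighboring inputs $D,D'$ and events $\mathcal A$. This property survives post-processing.

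**Gaussian mechanism** [19, Thm. A.1]. Adding standard Gaussian noise to a vector of $\ell_2$-sensitivity $\Delta$ gives $(\epsilon,\delta)$-DP with $\epsilon=\Delta\sqrt{2\ln(1.25/\delta)}$, provided $\epsilon<1$.

### C. Smooth Families

**Lemma 1** (definable choice and cell decomposition [20, Chs. 6–7]). *If a semialgebraic set in $\mathbb R^a\times\mathbb R^b$ projects onto a set of positive measure in $\mathbb R^a$, then it contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^a$.*

We use two further standard facts. Finitely many continuous matrix functions on a nonempty open set all have constant rank on some nonempty open subset. Also, if a $C^1$ family of matrices $B$ has constant rank, then

$$
x\in\ker B\quad\Longrightarrow\quad \dot Bx\in\operatorname{col}B, \tag{1}
$$

where the dot is a directional derivative and $\operatorname{col}$ is the column space. To see this, extend $x$ to a $C^1$ section of the kernel and differentiate.

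## III. System Model

Let $\mathcal V=\{1,\dots,K\}$ with $K\ge3$. In slot $t$, node $k$ sends $s_{k,t}\in\mathbb R$, and the received vector is

$$
y_t=H_ts_t .
$$

Here $[H_t]_{ij}$ is the gain from $j$ to $i$. Each node knows its own signal, so the diagonal of $H_t$ is irrelevant and may be chosen freely. As in [1], nodes are full duplex and thermal noise is omitted. Noise is restored in Section V-C.

In the *static* model, $H_t=H$ for all $t$. In the *varying* model, each slot has its own matrix. A statement holds for *generic* gains if it holds outside a Lebesgue-null set of $H$, or of $(H_1,\dots,H_T)$, respectively.

**Definition 1.** Let $v_k=(x_k,y_{k,1},\dots,y_{k,T})$. A *$T$-slot scheme* consists of vectors $\theta_{k,t}$, $1\le t\le T+1$, where $\theta_{k,t}$ is supported on the first $t$ entries. Node $k$ sends $s_{k,t}=\theta_{k,t}^\top v_k$ and outputs $\theta_{k,T+1}^\top v_k$. The output vector is $\Phi x$ for some matrix $\Phi$, and the scheme *realizes* $W$ if $\Phi=W$.

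The coefficients may depend arbitrarily on $W$ and on all gains. There are $K(T+1)(T+2)/2$ of them, and $\Phi$ is polynomial in the coefficients and gains.

**Definition 2.** For $1\le n\le K$, let $\varrho_n(W)$ be the smallest rank obtainable from $W$ by changing its diagonal and then deleting fewer than $n$ columns. The *load* of $W$ is

$$
\Lambda(W)=\max_{1\le n\le K}\ n\cdot\max\{\varrho_n(W),\varrho_n(W^\top)\}.
$$

The load is large when many independent sums involve many nodes.

**Remark 1.** Differentiable nonlinear processing does not help, since linearizing an exact scheme at one input gives a scheme as in Definition 1.

**Remark 2.** Reversing every edge of the signal-flow graph turns a scheme for $W$ over $(H_1,\dots,H_T)$ into one for $W^\top$ over $(H_T^\top,\dots,H_1^\top)$.

## IV. Proposed Algorithm

The building block is a form of interference neutralization [6], [7].

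**Lemma 2.** *Let $I,O\subseteq\mathcal V$ satisfy $(|I|+1)(|O|+1)\le K+1$, and let $R=\mathcal V\setminus(I\cup O)$. For generic $(H,H')$, and also for generic $H=H'$, the map*

$$
f\mapsto H'_{O,R}\operatorname{diag}(f)H_{R,I}
$$

*from $\mathbb R^R$ to $\mathbb R^{O\times I}$ is onto.*

*Proof.* The entries of the two submatrices are distinct variables, even when $H=H'$. Since $|R|\ge|I||O|$, we can give each pair $(i,j)\in O\times I$ its own relay $k$. Set $H'_{ik}=H_{kj}=1$ for these triples, and set all other entries to zero. The map is then onto, so one of its maximal minors is a nonzero polynomial. ∎

Treating $W$ one $\sqrt K\times\sqrt K$ block at a time would still take order $K$ slots. Instead, each group of inputs is sent only once, and all blocks meant for one group of receivers are superposed in one slot.

**Algorithm 1: Two-Phase Over-the-Air Mixing**

1. Choose $p,p'$ with $(p+1)(p'+1)\le K+1$. Split the input nodes into groups $I_a$ of size at most $p$, and the output nodes into groups $O_b$ of size at most $p'$.
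2. For each $a$, use one slot in which the nodes of $I_a$ send their inputs. Every other node $k$ stores its reception $y_{k,a}$.
3. For each $(a,b)$, use Lemma 2, with the gains of the slots assigned to $a$ and $b$, to find relay weights $f^{a,b}$ that produce the block $W_{O_b,I_a}$. Extend them by zero.
4. For each $b$, use one slot in which node $k$ sends $\sum_af^{a,b}_ky_{k,a}$. The nodes of $O_b$ output what they receive.

In step 4, the group $O_b$ receives $\sum_aW_{O_b,I_a}x_{I_a}=(Wx)_{O_b}$. No future gains are needed.

**Lemma 3.** *For generic gains in either model, any linear map from $n$ nodes to $r$ nodes can be realized in $7\sqrt{nr/K}+5$ slots. Any matrix of rank $r$ supported on at most $n$ rows and $n$ columns can be realized in $14\sqrt{nr/K}+10$ slots.*

*Proof.* Algorithm 1 uses $\lceil n/p\rceil+\lceil r/p'\rceil$ slots, and any $p,p'$ with $pp'\le K/3$ are admissible. Put $g=\sqrt{3nr/K}$.

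If $g\le1$, two slots suffice. If $1<g\le\min(n,r)$, take $p=\lfloor n/g\rfloor$ and $p'=\lfloor r/g\rfloor$, which gives at most $4g+2$ slots. Otherwise, use groups of size $1$ on the smaller side and $\lfloor K/3\rfloor$ on the other, which gives at most $g+5$ slots.

For the second claim, factor the matrix through $r$ intermediate nodes. ∎

## V. Theoretical Analysis

### A. Number of Channel Uses

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $W\in\mathbb R^{K\times K}$.*

*(a) For generic gains, static or varying, $W$ can be realized in at most*

$$
\min\Big\{C\big(1+\sqrt{\Lambda(W)/K}\big)\log K,\quad 2\sqrt K+C,\quad 14\sqrt{\operatorname{rank}W}+10\Big\}
$$

*slots.*

*(b) In the varying model, if $W$ can be realized in $T$ slots for a set of gains of positive measure, then*

$$
T\ge c\sqrt{\frac{\Lambda(W)}{K\log K}} .
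$$

*(c) In the static model, the same hypothesis implies $T\ge(\Lambda(W)/6K)^{1/4}$.*

Parts (b) and (c) are proved in Appendices A and B.

*Proof of (a).* The second bound is Algorithm 1 with $p=p'=\lfloor\sqrt{K+1}\rfloor-1$. The third is Lemma 3 with $n=K$.

For the first, write $\Lambda=\Lambda(W)$ and $J=\lfloor\log_2K\rfloor$. For each $0\le l\le J$, changing the diagonal and deleting fewer than $2^l$ columns leaves rank at most $\Lambda/2^l$. The same holds for rows. Let $P_l$ contain all row and column indices deleted at levels $0,\dots,l$, and put $P_{J+1}=\mathcal V$. Then $P_0=\emptyset$ and $|P_l|\le2^{l+2}$.

Let $Q_l=P_{l+1}\setminus P_l$. The blocks $P_{l+1}\times Q_l$ and $Q_l\times P_l$, $0\le l\le J$, partition $\mathcal V\times\mathcal V$. The former avoids the columns deleted at level $l$, and the latter avoids the rows deleted at that level. After a change of diagonal, each therefore has rank at most $\Lambda/2^l$. Each also has at most $2^{l+3}$ rows and columns.

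By Lemma 3, each block costs at most $14\sqrt{8\Lambda/K}+10$ slots. The nodes add the $2(J+1)$ results and correct the diagonal locally. ∎

For typical weights, the counting argument of [11] gives a converse that holds for all gains.

**Theorem 2.** *Fix any gains, static or varying, and a graph of average degree $\bar d$.*

*(a) Almost every $W\in\mathbb R^{K\times K}$ needs at least $\sqrt{2K}-3/2$ slots. Without relaying, it needs at least $(K-1)/2$.*

*(b) Almost every symmetric doubly stochastic matrix supported on the graph and the diagonal needs at least $\sqrt{\bar d}-3/2$ slots.*

*Proof.* The matrices realizable in $T$ slots form a semialgebraic set of dimension at most $K(T+1)(T+2)/2$. The two target families have dimensions $K^2$ and $K\bar d/2$. Without relaying, each $s_{k,t}$ is a multiple of $x_k$, so there are only $K(2T+1)$ coefficients. ∎

The square-root law extends to networks with limited radio range. By Theorem 2(b), the next bound has the optimal order whenever $\bar d$ is comparable to $d_{\max}$.

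**Corollary 1.** *Consider a planar unit disk graph of maximum degree $d_{\max}\ge1$, with static gains that are generic on its edges and zero elsewhere. Here "planar" means that the nodes lie in the plane. Every $W$ supported on the edges and the diagonal can be realized in $O(\sqrt{d_{\max}})$ slots.*

*Proof.* Tile the plane with squares of diameter one. Each cell is a clique of at most $d_{\max}+1$ nodes, so any linear map inside it costs $O(\sqrt{d_{\max}})$ slots. (Cells with fewer than three nodes use direct transmission.)

For adjacent cells $A,B$, take a maximal matching between them, with endpoint sets $A_0,B_0$. The matrix $G=H_{B_0,A_0}$ is generically invertible, and $W$ vanishes on $(B\setminus B_0)\times(A\setminus A_0)$. First, $A_0$ sends its inputs, and $B$ applies $W_{B,A_0}G^{-1}$ internally to the receptions of $B_0$. Second, $A$ internally computes $G^{-1}W_{B_0,A\setminus A_0}x_{A\setminus A_0}$ at $A_0$, which sends it to $B_0$. Together these steps realize $W_{B,A}$.

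Each ordered pair of equal or adjacent cells interferes with $O(1)$ others, so $O(1)$ parallel batches suffice. ∎

### B. Privacy

In Algorithm 1, nodes overhear more than their prescribed sums. We remove this leakage by cooperative jamming [21].

Node $k$ now mixes $\mathbf x_k+\boldsymbol\eta_k\in\mathbb R^m$, with independent $\boldsymbol\eta_k\sim\mathcal N(0,\sigma_k^2I)$ and $\sigma_k>0$. The view of an honest-but-curious coalition $\mathcal C$ consists of its inputs, randomness and receptions. For $j\notin\mathcal C$, define

$$
\chi_{\mathcal C,j}^2=\min\Big\{\sum_kw_k^2/\sigma_k^2:\ w_{\mathcal C}=0,\ (Ww)_{\mathcal C}=W_{\mathcal C,j}\Big\}. \tag{2}
$$

Then $\chi_{\mathcal C,j}$ is the noise-normalized sensitivity to $\mathbf x_j$ when a trusted mixer hands each node only its own sum. In particular,

$$
\chi_{\{i\},j}=\frac{|W_{ij}|}{\sqrt{\sum_{k\ne i}W_{ik}^2\sigma_k^2}}\qquad(W_{ij}\neq0),
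$$

which has the form of [1, Thm. 1], with designed weights in place of channel gains.

**Theorem 3.** *Let $K\ge16$ and $p=\lfloor\sqrt K/4\rfloor$. For generic gains in either model and every $W$, there is a scheme with $3\lceil K/p\rceil$ slots that uses independent local $\mathcal N(0,\zeta^2)$ masks and outputs exactly $W(\mathbf x+\boldsymbol\eta)$. For all $|\mathcal C|\le p$ and $j\notin\mathcal C$, the view of $\mathcal C$ in this mixing step is $(\epsilon,\delta)$-DP for changes of $\mathbf x_j$ of norm at most $\Delta$, where*

$$
\epsilon=\Delta\sqrt{\chi_{\mathcal C,j}^2+B^2/\zeta^2}\,\sqrt{2\ln(1.25/\delta)},
$$

*provided $\epsilon<1$. The finite constant $B$ does not depend on $\zeta$.*

*Proof.* We describe one coordinate; every coordinate uses fresh masks. Run Algorithm 1 with groups of size $p$ and two changes.

First, in the slot of $I_a$, a disjoint set $J_a$ of $2p$ nodes sends masks. We apply Lemma 2 to the inputs $I_a\cup J_a$, with target zero on $J_a$.

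Second, for each $b$ we add a slot in which a set $J_b'$ of $3p$ nodes sends masks. Relays outside $O_b\cup J_b'$ add their receptions from this slot to their transmissions in delivery slot $b$. Their weights are taken from the linear space $\mathcal F_b$ of weights that cancel these masks at $O_b$. The outputs are thus unchanged.

Fix $\mathcal C$. Consider the map from the at least $2p$ masks of $J_b'\setminus\mathcal C$ to the receptions of $\mathcal C$ in the added slot and of $\mathcal C\setminus O_b$ in delivery slot $b$. Its first block generically has full row rank. By Lemma 2 with outputs $O_b\cup\mathcal C$, weights in $\mathcal F_b$ can give its second block any value. So some weights make the map onto. Hence almost all weights in $\mathcal F_b$ do, simultaneously for all $\mathcal C$. Fix such weights.

Now take an input $d$ with $d_{\mathcal C}=0$ and $(Wd)_{\mathcal C}=0$. Since $|J_a\setminus\mathcal C|\ge|\mathcal C|$, we can choose the masks of $J_a\setminus\mathcal C$ so that $\mathcal C$ hears zero in slot $a$. We then choose those of $J_b'\setminus\mathcal C$ so that $\mathcal C$ hears zero in the added slot and $\mathcal C\setminus O_b$ hears zero in delivery slot $b$. A node $i\in\mathcal C\cap O_b$ hears $(Wd)_i=0$ there. Thus some mask vector $\Gamma(d)$, supported outside $\mathcal C$, makes the whole view zero.

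Let $w$ attain (2), and take $d=e_j-w$. By linearity, changing $x_j$ by $h$ has the same effect on the view as shifting $\eta$ by $hw$ and the masks by $-h\Gamma(d)$. Over all coordinates, this shift has noise-normalized norm at most $\Delta(\chi_{\mathcal C,j}^2+\|\Gamma(d)\|^2/\zeta^2)^{1/2}$. Let $B$ be the maximum of $\|\Gamma(d)\|$ over $(\mathcal C,j)$, and apply the Gaussian mechanism. ∎

### C. Energy and Channel Noise

Lemma 2 does not bound the relay weights. We now show that they can be kept small for random gains. Suppose each reception has independent $\mathcal N(0,\tau^2)$ noise, $|x_j|\le1$, and each node may spend expected energy $P$ in total over all slots. Let $W^\circ$ be $W$ with its diagonal set to zero.

As a benchmark, consider scheduling one receiver per slot with channel inversion, with gains of magnitude at most one. To give all receivers error variance at most $D$ on inputs $|x_j|=1$, the network must spend energy at least $\tau^2\|W^\circ\|_F^2/D$. Scheduling therefore has $D\ge\tau^2\|W^\circ\|_F^2/(KP)$.

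**Theorem 4.** *Let the gains be static. Suppose the pairs $(H_{ij},H_{ji})$, $i<j$, are i.i.d. with a fixed exchangeable law on $[-1,1]^2$ whose marginal has positive variance. There are $c,C>0$, depending only on this law, such that for $K\ge C$ the following holds with probability at least $1-e^{-cK}$.*

*For every $W$ and $P\ge\tau^2/K$, a scheme with public random signs and at most $C\sqrt K$ slots meets the energy constraint for all $|x_j|\le1$. Its outputs are unbiased, with variance at most*

$$
C\,\frac{\tau^2\|W^\circ\|_F^2}{KP}.
$$

The proof is in Appendix C. The hypothesis covers reciprocal channels. It also covers independent $\mathcal U[0.3,1]$ gains on a complete graph or an Erdős–Rényi graph of fixed edge probability, as simulated in [1].

## VI. Examples and Discussion

The table applies Theorem 1 with generic varying gains. The upper bounds also hold for static gains.

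| Mixing matrix | Load | Slots necessary | Slots sufficient |
|---|---|---|---|
| Global average | $K$ | $1$ | $O(1)$ |
| Averaging in $R\le K/2$ equal clusters | $\Theta(KR)$ | $\Omega(\sqrt{R/\log K})$ | $O(\sqrt R)$ |
| Perfect matching, ring, or bounded-degree connected graph | $\Theta(K^2)$ | $\Omega(\sqrt{K/\log K})$ | $2\sqrt K+O(1)$ |

To check the loads, note that $\Lambda(W)\le K\operatorname{rank}W$. For the global average, $\varrho_K=1$. In the other rows take $n=\lceil K/2\rceil$, so that at least $K/2$ nonzero columns remain. For clusters, these columns meet at least $R/2$ clusters. For graphs, each row has at most $d_{\max}+1$ nonzero entries and a row basis must cover every nonzero column, so the rank is at least $K/(2d_{\max}+2)$.

The last row also bounds multiple unicast. If each node has one symbol for its partner in a perfect matching, then almost surely no scheme in the varying model delivers more than $O(\sqrt{K\log K})$ symbols per slot. Additional hops and memory thus improve on two-hop neutralization by at most a factor $O(\sqrt{\log K})$.

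Heterogeneity is what makes the speedup possible. If each transmitter has the same gain to all receivers, as in [4], all nodes effectively hear the same signal. Then $\Phi$ is a diagonal matrix plus a matrix of rank at most $T$, so $T\ge\varrho_1(W)\ge\Lambda(W)/K$. Generic gains reduce this to about its square root.

## VII. Conclusion

For coordinate-wise linear schemes on fully connected networks with known generic slot-varying gains, the load of a mixing matrix determines its cost up to logarithmic factors. Every matrix can be realized in $2\sqrt K+O(1)$ slots, also when the gains are static.

Three questions remain open here. For a specified matrix and static gains, the exponent of $\Lambda/K$ is only located between $1/4$ and $1/2$. The converses do not cover coding across model coordinates. Finally, Theorems 3 and 4 concern different schemes, and we have not bounded the jamming power needed in Theorem 3.

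## Appendix A: Proof of Theorem 1(b)

Assume $\Lambda(W)>0$, so $T\ge1$. We may also assume $T\le K$. By Remark 2, it suffices to bound $T$ in terms of $nr$ whenever $\varrho_n(W)\ge r\ge1$. Deleting a column lowers the rank by at most one, so if $r>n$ then $\varrho_r(W)\ge n$. Swapping $n$ and $r$ if necessary, assume $r\le n$. Set

$$
q=\frac r{4T},\qquad \ell=\lceil\log_2(4K^2)\rceil,\qquad b=\frac n{4\ell}.
$$

We will find a space of inputs on which the slots carry $u$ signal dimensions in total. Each dimension creates about $q$ constraints, while the coefficients supply only $O(KT/b)$ effective parameters per dimension.

**Step 1: Removing unimportant slots.** Call $(N,r_0)$ *feasible* if, for a positive-measure set of gains, some $N$-slot scheme has $\operatorname{rank}(\Phi-W)\le r_0$. For $N=0$, this means that some diagonal $\Phi$ does. The pair $(T,0)$ is feasible. Choose a feasible pair minimizing $r_0+qN$. Then $N\le T$ and $r_0\le r/4$. Also $N\ge1$, because $\varrho_n(W)>r_0$.

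By Lemma 1, such schemes can be chosen as a $C^1$ function $\theta$ of the gains on an open set. Define matrices by $s_t=S_tx$ and $v_k=V_kx$. Let $L_t$ map a perturbation added to $y_t$ to the resulting change in the output. For a set $A$ of slots, let $S_A$ stack the $S_t$, $t\in A$, vertically, and let $L_A$ join the $L_t$ horizontally.

Shrink the open set so that $\Phi-W$, all $S_A$, and all $[\Phi-W,\ L_A]$ have constant rank. By minimality, $\operatorname{rank}(\Phi-W)=r_0$. Fix a point of this set, and a matrix $Z$ with $\ker Z=\operatorname{col}(\Phi-W)$ at that point. We claim that

$$
\operatorname{rank}(ZL_A)\ge q|A|\qquad\text{for every }A. \tag{3}
$$

Indeed, replacing $y_t$ by zero for $t\in A$ amounts to adding input-dependent perturbations in those slots. It changes $\Phi$ by a matrix with columns in $\operatorname{col}L_A$. The slots in $A$ can then be dropped, and the remaining gains still range over an open set. Hence $(N-|A|,\ r_0+\operatorname{rank}ZL_A)$ is feasible, and minimality gives (3).

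**Step 2: Stabilizing the signal dimensions.** For a subspace $X$ of inputs, let $u(X)=\sum_t\dim S_tX$. We claim that

$$
u(X)\ge n-\operatorname{codim}X. \tag{4}
$$

Let $J$ be the set of nodes $j$ that put a nonzero coefficient on $x_j$ in some transmission. Outside $J$, the columns of $\Phi$ are those of a diagonal matrix. Since $r_0<\varrho_n(W)$, this forces $|J|\ge n$. If all $S_tx$ vanish, then all receptions vanish, and so $x_J=0$. The stack of all $S_t$ therefore has rank at least $n$, which proves (4).

Start from $X_0=\ker(\Phi-W)$, which has codimension at most $n/4$. While possible, pass to a subspace of relative codimension at most $b$ on which $u$ is less than half its current value. After at most $\ell$ passes the codimension is at most $n/2$, so $u\ge n/2$ by (4). Since $u(X_0)\le K^2$, there are fewer than $\ell$ passes. We obtain $X_1\subseteq X_0$ with $u^*:=u(X_1)\ge n/2$ and

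$$
X\subseteq X_1,\quad \dim X\ge\dim X_1-b\quad\Longrightarrow\quad u(X)\ge u^*/2. \tag{5}
$$

**Step 3: Choosing the input space.** Put

$$
\alpha=\frac b{4u^*}<1,\qquad \lambda=\frac{4K(T+1)}b .
$$

Let $A$ contain each slot independently with probability $\alpha$. Write $X_A=X\cap\ker S_A$ for the inputs in $X$ that leave the slots in $A$ silent. Choose $X\subseteq X_1$ minimizing

$$
\Psi(X)=\frac1\lambda\sum_k\dim V_kX+\frac12\dim X-\mathbb E\dim X_A .
$$

The minimum exists because $\Psi$ takes finitely many values. We have

$$
-\tfrac12\dim X\le\Psi(X)\le\Psi(X_1)\le\tfrac b4-\tfrac12\dim X_1+\alpha u^*,
$$

so $\dim X\ge\dim X_1-b$. Write $u_t=\dim S_tX$ and $u=\sum_tu_t$. By (5), $u\ge u^*/2\ge b$.

For each $t$, choose $Y_t\subseteq X\cap\ker S_t$ minimizing $\frac14\dim Y-\mathbb E\dim Y_A$. Comparing $Y_t$ with its hyperplanes gives

$$
\Pr\big[(Y_t)_A\not\subseteq Y'\big]\ge\tfrac14\qquad\text{for every proper subspace }Y'\subset Y_t. \tag{6}
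$$

Let $d_t=\dim X-\dim Y_t$. Comparing $Y_t$ with $X\cap\ker S_t$, which has codimension $u_t$ in $X$, gives

$$
\mathbb E\dim X_A-\mathbb E\dim(Y_t)_A\le d_t/4+u_t .
$$

Since $\Psi(X)\le\Psi(Y_t)$, the left side is at least $d_t/2+\lambda^{-1}\sum_k(\dim V_kX-\dim V_kY_t)$. Consequently,

$$
\sum_k\big(\dim V_kX-\dim V_kY_t\big)\le\lambda u_t. \tag{7}
$$

**Step 4: Choosing test inputs.** Let

$$
M=\lceil64(T+1)/\alpha\rceil\le1040\,Tu/b .
$$

Independently for $i=1,\dots,M$, draw a copy $A_i$ of $A$ and then a standard Gaussian vector $x^i\in X_{A_i}$. Define

$$
F_{k,t}=\operatorname{span}\{V_kx^i:\ t\in A_i\}\subseteq V_kX .
$$

Fix $(k,t)$ and reveal the tests in order. Suppose the current span $F$ does not contain $V_kY_t$. Then $Y'=\{y\in Y_t:V_ky\in F\}$ is a proper subspace. Since $Y_t\subseteq\ker S_t$, the space $(Y_t)_A$ is independent of the event $t\in A$. By (6), with probability at least $\alpha/4$ the next test has both $t\in A_i$ and $V_kX_{A_i}\not\subseteq F$. In that case $\dim F$ almost surely increases.

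After $T+1$ increases, $F$ would be the whole observation space. Since $M\alpha/4\ge16(T+1)$, the Chernoff bound gives

$$
\Pr[V_kY_t\not\subseteq F_{k,t}]\le\Pr[\mathrm{Bin}(M,\alpha/4)\le T]\le e^{-2(T+1)}\le(T+1)^{-2}.
$$

There are at most $KT$ pairs $(k,t)$, and a failure loses at most $T+1$ dimensions. Taking expectations and using (7), we can fix tests with

$$
\sum_{k,t}\big(\dim V_kX-\dim F_{k,t}\big)\le\lambda u+K. \tag{8}
$$

**Step 5: Counting constraints.** Let $\mathcal E$ be the space of gain perturbations $E=(E_1,\dots,E_N)$ with $E_tS_tx^i=0$ for all $t$ and $i$. On $\mathcal E$, define the linear map

$$
\mathcal J(E)=\sum_tZL_tE_tS_t\big|_X .
$$

The $E_t$ can be chosen separately, which is where we use the varying model. Hence the image of $\mathcal J$ is $\sum_t\operatorname{col}(ZL_t)\otimes U_t$, where $U_t$ is a space of functionals on $X$ of dimension at least $u_t-M$.

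List the slots so that these dimensions are $w_1\ge\dots\ge w_N$, and put $w_{N+1}=0$. Let $c_j$ be the dimension spanned by the first $j$ spaces $\operatorname{col}(ZL_t)$ in this list, with $c_0=0$. By (3), $c_j\ge qj$. Extending a basis one slot at a time gives

$$
\operatorname{rank}\mathcal J\ge\sum_j(c_j-c_{j-1})w_j=\sum_jc_j(w_j-w_{j+1})\ge q\sum_jw_j\ge q(u-TM). \tag{9}
$$

**Step 6: Counting effective parameters.** Let a dot denote the derivative in direction $E$ along the family of schemes, including the change of $\theta$. Impose the following linear conditions on $E\in\mathcal E$.

1. $\dot S_{A_i}x^i=0$ for all $i$. By (1), each such vector lies in $\operatorname{col}S_{A_i}$, which has dimension at most $K$. These are at most $MK$ conditions.
2. For $t\le N$, $\dot\theta_{k,t}$ vanishes on a fixed complement of $F_{k,t}$ in $V_kX$. By (8), these are at most $\lambda u+K$ conditions.
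3. $\dot\theta_{k,N+1}=0$ for all $k$. These are at most $K(T+1)$ conditions.

We show by induction on $t$ that every $\dot\theta_{k,t}$ then vanishes on $V_kX$. For a fixed input,

$$
\dot s_{k,t}=\dot\theta_{k,t}^\top v_k+\theta_{k,t}^\top\dot v_k,\qquad \dot y_t=E_ts_t+H_t\dot s_t. \tag{10}
$$

Assume the claim before slot $t$, and use the input $x^i$. Since $E\in\mathcal E$, (10) shows that all signals before slot $t$ have zero derivative. Thus $\dot s_{k,t}=\dot\theta_{k,t}^\top V_kx^i$. Condition 1 makes this zero whenever $t\in A_i$, so $\dot\theta_{k,t}$ vanishes on $F_{k,t}$. Condition 2 completes the induction.

For any $x\in X$, the only forcing terms left in (10) are the $E_tS_tx$. With condition 3, this gives $\dot\Phi x=\sum_tL_tE_tS_tx$. Since $X\subseteq\ker(\Phi-W)$, (1) gives $Z\dot\Phi x=0$. So the three conditions imply $\mathcal J(E)=0$, and

$$
\operatorname{rank}\mathcal J\le MK+\lambda u+K(T+2). \tag{11}
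$$

Finally, combine (9) and (11), using $qT\le K/4$, $\lambda\le8KT/b$ and $u\ge b$:

$$
qu\le\tfrac54MK+\lambda u+3KT\le1311\,KTu/b .
$$

Substituting $q$ and $b$ yields $T^2\ge nr/(21000\,K\ell)$. ∎

## Appendix B: Proof of Theorem 1(c)

By Remark 2, it suffices to show $6KT^4\ge nr$ whenever $\varrho_n(W)\ge r\ge1$. By Lemma 1, take a $C^1$ family of schemes with $\Phi=W$, and define $S_t,L_t$ as above at one point. The partial derivative of $\Phi$ in $H$ is

$$
\mathcal J(E)=\sum_tL_tES_t .
$$

It is cancelled by the change in the coefficients, so

$$
\operatorname{rank}\mathcal J\le K(T+1)(T+2)/2\le3KT^2. \tag{12}
$$

Put $q=r/(2T)$. For $c\in\mathbb R^T$, let $L(c)=\sum_tc_tL_t$. For a subspace $\mathcal K\subseteq\mathbb R^T$, let $L(\mathcal K)=\sum_{c\in\mathcal K}\operatorname{col}L(c)$. Choose $\mathcal K_0$ maximizing $q\dim\mathcal K-\dim L(\mathcal K)$. Then $\dim L(\mathcal K_0)\le qT<r$.

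Let $Z$ have kernel $L(\mathcal K_0)$, and let $c^1,\dots,c^d$ be a basis of a complement of $\mathcal K_0$. For suitable combinations $S_a'$ of the $S_t$,

$$
Z\mathcal J(E)=\sum_{a=1}^dZL(c^a)ES_a' .
$$

By maximality, $\dim ZL(\mathcal K)\ge q\dim\mathcal K$ for every subspace $\mathcal K$ of this complement.

Let $B_j$ be the span of the first $j$ columns of all the $S_a'$. Take $E=w\varphi^\top$ with $\varphi\perp B_{j-1}$. The first $j-1$ columns of $Z\mathcal J(E)$ vanish, and its $j$th column is

$$
ZL\Big(\sum_a(\varphi^\top S_a'e_j)\,c^a\Big)w .
$$

As $\varphi$ varies, the argument of $L$ fills a space of dimension $\dim B_j-\dim B_{j-1}$. These $j$th columns therefore span at least $q$ times that dimension. Summing over $j$ gives $\operatorname{rank}\mathcal J\ge q\dim B_K$.

The space $X=\bigcap_a\ker S_a'$ has codimension at most $T\dim B_K$. We show that its codimension is at least $n$. With the coefficients fixed, conjugating $H$ by an invertible diagonal matrix conjugates $\Phi$ by the same matrix. Differentiating gives $\mathcal J(DH-HD)=DW-WD$ for diagonal $D$. Taking $D=e_je_j^\top$ and $x\in X$ yields

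$$
(Wx)_j\,Ze_j=x_j\,ZWe_j .
$$

So if some $x\in X$ has $x_j\ne0$, column $j$ of $W$ lies in $L(\mathcal K_0)$ after a change of its diagonal entry. At most $\operatorname{codim}X$ indices fail this condition. Since $\dim L(\mathcal K_0)<\varrho_n(W)$, we get $\operatorname{codim}X\ge n$.

Thus $\operatorname{rank}\mathcal J\ge qn/T=nr/(2T^2)$, and (12) finishes the proof. ∎

## Appendix C: Proof of Theorem 4

**Step 1: Small relay weights.** We use the small-ball method [22]. Let $p=\lfloor c_1\sqrt K\rfloor$ for a small constant $c_1$. Fix disjoint sets $I,O$ of size at most $p$, and let $R$ be the remaining nodes, so $|R|\ge K/2$. The vectors $a_k=H_{O,k}$ and $b_k=H_{k,I}^\top$, $k\in R$, have jointly independent entries of variance $v>0$.

For $\|Y\|_F=1$, the variable $\xi_k=a_k^\top Yb_k$ has $\mathbb E\xi_k^2\ge v^2$. Every linear form in these bounded independent entries has fourth moment at most $\kappa$ times its squared second moment, with $\kappa=\kappa(v)$. Applying this to $a_k$, and then to $b_k$ with Minkowski's inequality, gives $\mathbb E\xi_k^4\le\kappa^2(\mathbb E\xi_k^2)^2$. By the Paley–Zygmund inequality, $\mathbb E\min(|\xi_k|,1)\ge4c_0$ for some $c_0=c_0(v)>0$.

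By symmetrization and contraction [23, Ch. 11],

$$
\mathbb E\sup_{\|Y\|_F=1}\frac1{|R|}\sum_{k\in R}\big(\mathbb E\min(|\xi_k|,1)-\min(|\xi_k|,1)\big)\le\frac{2p}{\sqrt{|R|}}\le c_0
$$

when $c_1$ is small. The bounded-differences inequality now shows that, with probability at least $1-e^{-c_0^2K}$,

$$
\sum_{k\in R}|a_k^\top Yb_k|\ge c_0K\|Y\|_F\qquad\text{for all }Y.
$$

The left side is the support function of the convex set $\{\sum_kf_ka_kb_k^\top:\|f\|_\infty\le1\}$. That set therefore contains the Frobenius ball of radius $c_0K$. Hence every target block $G$ has relay weights with

$$
\|f\|_\infty\le\|G\|_F/(c_0K). \tag{13}
$$

**Step 2: Disjoint groups.** Place the nodes in a $p\times g$ array, where $g=\lceil K/p\rceil\ge p$. Partition them once by columns, and once by the sum of row and column indices modulo $g$. No two nodes share a group in both partitions. Thus $W^\circ$ splits into two matrices with disjoint supports, each vanishing on the diagonal blocks of one partition.

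We run one pass for each matrix, using $4g=O(\sqrt K)$ slots in all. By a union bound, (13) holds for all pairs of distinct groups of either partition, with the stated probability.

**Step 3: Energy and error.** Consider one pass, with target $W'$, and put $P_0=P/4$. Draw independent public signs $\varsigma_j$. In the first phase, node $j$ sends $\sqrt{P_0}\,\varsigma_jx_j$.

Fix an output group $O$. For $j$ in a group $I_a\ne O$, let $f^j$ satisfy (13) for the $O\times I_a$ block whose only nonzero column is $W'_{O,j}$. Set $f^j=0$ for $j\in O$. With $\omega_O=\|W'_{O,\mathcal V}\|_F/(c_0K)$, we have $\sum_j(f_k^j)^2\le\omega_O^2$ for every $k$. Relay $k$ forms

$$
z_{k,O}=\frac1{\sqrt{P_0}}\sum_a\Big(\sum_{j\in I_a}\varsigma_jf_k^j\Big)y_{k,a}.
$$

Since $\varsigma_j^2=1$, the noise-free part of $\sum_kH_{ik}z_{k,O}$ equals $(W'x)_i$ for $i\in O$.

The variable $z_{k,O}$ is a sum of three orthogonal parts:

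- The sign-free part $\sum_jf_k^jH_{kj}x_j$ has square at most $K\omega_O^2$.
- The terms containing $\varsigma_j\varsigma_{j'}$, with $j\ne j'$ in one group, have total second moment at most $2p\,\omega_O^2$.
- The noise has second moment at most $\tau^2\omega_O^2/P_0\le4K\omega_O^2$.

Summing over output groups,

$$
\sum_O\mathbb Ez_{k,O}^2\le\beta^2:=\frac{7\|W^\circ\|_F^2}{c_0^2K}.
$$

If $\beta=0$, no communication is needed. Otherwise, relay $k$ sends $\sqrt{P_0}\,z_{k,O}/\beta$, and the receivers undo this scaling. Each of the four phases then costs each node expected energy at most $P_0$.

The receiver's own noise contributes variance $\tau^2\beta^2/P_0$. The forwarded noise contributes at most $K\omega_O^2\tau^2/P_0\le\tau^2\beta^2/P_0$. Both have mean zero. Adding the two passes and the local diagonal term proves the theorem. ∎

## References

[1] A. Ziaeddini, Y. Yakimenka, and J. Kliewer, "A joint power-privacy control framework for decentralized learning over heterogeneous wireless multicasting networks," arXiv:2609.03245, 2026.

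[2] H. Xing, O. Simeone, and S. Bi, "Federated learning over wireless device-to-device networks: Algorithms and convergence analysis," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[3] E. Ozfatura, S. Rini, and D. Gündüz, "Decentralized SGD with over-the-air computation," in *Proc. IEEE GLOBECOM*, 2020.

[4] S. Chen et al., "Privacy-enhanced decentralized federated learning at dynamic edge," *IEEE Trans. Comput.*, vol. 72, no. 8, 2023.

[5] Z. Zhai, X. Yuan, and X. Wang, "Decentralized federated learning via MIMO over-the-air computation: Consensus analysis and performance optimization," *IEEE Trans. Wireless Commun.*, vol. 23, no. 9, 2024.

[6] B. Rankov and A. Wittneben, "Spectral efficient protocols for half-duplex fading relay channels," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 2, 2007.

[7] S. Berger, M. Kuhn, A. Wittneben, T. Unger, and A. Klein, "Recent advances in amplify-and-forward two-hop relaying," *IEEE Commun. Mag.*, vol. 47, no. 7, 2009.

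[8] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[9] J. Wagner, *Distributed Forwarding in Multiuser Multihop Wireless Networks*, Diss. ETH No. 19720, 2011.

[10] T. Girici, M. Hua, and D. Gündüz, "Realization of a fully connected neural layer over-the-air through multi-hop amplify-and-forward relays," arXiv:2603.20489, 2026.

[11] C. Wang and N. Raviv, "All-to-all encode in synchronous systems," arXiv:2205.05183, 2022.

[12] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[13] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[14] I. Issa, S. L. Fong, and A. S. Avestimehr, "Two-hop interference channels: Impact of linear schemes," arXiv:1309.0898, 2013.

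[15] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[16] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 60, no. 2, 2012.

[17] G. Bresler, D. Cartwright, and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[18] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[19] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, 2014.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

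[21] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[22] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, no. 23, 2015.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
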